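# On the Query Complexity of Sparse Equilibria in Matrix Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many entries of an $n\times n$ zero-sum game a learner must observe to compute its Nash equilibria exactly, when optimal play involves at most $k$ actions of each player. The best known bounds were $O(nk^5\,\mathrm{polylog}\,n)$ and $\Omega(nk)$. We show that the correct exponent of $k$ is two. A simple randomized algorithm, which is not told $k$ and never errs, finds all equilibria with $O(nk^2\log n)$ expected queries. Conversely, $\Omega(\min\{nk^2,n^2\})$ queries are necessary, even when the equilibrium is unique. The upper bound cannot be improved to $O(nk^2)$: although $O(n)$ queries suffice for $k=1$, we prove that $k=2$ requires $\Omega(n\log n/\log\log n)$.

For games of rank $r$, which may be degenerate or general-sum, we also show that $O(nr^2)$ queries suffice to find one exact equilibrium, with no incoherence assumption.

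## 1 Introduction

Many learning problems are matrix games whose entries are expensive to evaluate. In boosting, an entry is the prediction of a weak hypothesis on an example (Freund and Schapire, 1996). In preference learning it compares two alternatives (Dudík et al., 2015), and in multi-agent training it is the outcome of a match between two policies (Lanctot et al., 2017). If only a few actions matter at equilibrium, one hopes to solve the game while leaving most entries unevaluated.

General games do not allow this, since an exact equilibrium requires $\Omega(n^2)$ queries (Fearnley et al., 2015; Fearnley and Savani, 2016). At the other extreme, a strict saddle point can be found with $O(n)$ queries (Bienstock et al., 1991). Maiti et al. (2023) connected these cases through the number $k$ of actions used in optimal play. They proved an upper bound of $O(nk^5\,\mathrm{polylog}\,n)$ and a lower bound of $\Omega(nk)$, which left the dependence on $k$ open.

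This paper determines that dependence. Our results are the following.

1. We give an algorithm that finds all equilibria with $O(nk^2\log n)$ expected queries. It makes no assumption about the matrix and certifies its output.
2. We prove that every algorithm needs $\Omega(\min\{nk^2,n^2\})$ queries, even on games with a unique equilibrium. This determines the query complexity up to one logarithmic factor for every $k$.
3. We prove a lower bound of $\Omega(n\log n/\log\log n)$ for $k=2$. For each fixed $k\ge2$, our algorithm is therefore optimal up to a factor $O(\log\log n)$.
4. As a complement, we give a deterministic algorithm that finds an exact equilibrium of any bimatrix game with payoff matrices of rank at most $r$, using $O(nr^2)$ queries.

The rest of this section fixes notation, and Section 2 reviews earlier work. Section 3 states and discusses the results, Section 4 proves them, and Section 5 lists open questions. Two technical lemmas are proved in the appendix.

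### 1.1 Preliminaries

Let $A\in\mathbb R^{n\times n}$ with $n\ge2$, and let $\Delta$ be the probability simplex on $[n]=\{1,\dots,n\}$. The row player chooses $x\in\Delta$ to maximize $x^TAy$, and the column player chooses $y\in\Delta$ to minimize it. Write $v$ for the value and $X^\star,Y^\star$ for the sets of optimal strategies. The set of equilibria is $X^\star\times Y^\star$. Define
$$I=\bigcup_{x\in X^\star}\operatorname{supp}x,\qquad J=\bigcup_{y\in Y^\star}\operatorname{supp}y,\qquad k=\max\{|I|,|J|\}.$$
We call $k$ the *support size* of the game. The unions are needed: finding a pure equilibrium that is not strict can take $\Omega(n^2)$ queries (Dallant et al., 2024).

We use the classical strict complementarity theorem.

**Fact 1** (Bohnenblust et al., 1950; Goldman and Tucker, 1956). *There are $x\in X^\star$ and $y\in Y^\star$, with supports $I$ and $J$, such that $(x^TA)_j\ge v$ with equality exactly for $j\in J$, and $(Ay)_i\le v$ with equality exactly for $i\in I$.*

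A *query* reveals one entry exactly, and queries may be chosen adaptively. A *line* is a row or a column, and to *read* it is to query all its entries. The value and the lines indexed by $I$ and $J$ describe all equilibria:
$$X^\star=\{x\in\Delta:\operatorname{supp}x\subseteq I,\ A^Tx\ge v\mathbf 1\},\qquad Y^\star=\{y\in\Delta:\operatorname{supp}y\subseteq J,\ Ay\le v\mathbf 1\}.\tag{1}$$

Consider the algorithms that output $X^\star\times Y^\star$ with probability at least $2/3$ on every game of support size at most $k$. Let $Q(n,k)$ be the smallest worst-case expected number of queries that such an algorithm makes on these games.

## 2 Related Work

The closest work is that of Maiti et al. (2023), whose problem and parameter we adopt. Searching over small sets of rows and columns is also part of their approach. Our algorithm treats a row set and a column set as a single candidate, in the spirit of the symmetrization of Brown and von Neumann (1950). Its analysis then uses the familiar fact that a random player in a tournament beats half of the others on average.

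The case $k=1$ is the strict saddle point problem. Bienstock et al. (1991) solve it with $O(n)$ queries, and Dallant et al. (2024) give a randomized algorithm whose running time is also linear.

For bounded payoffs, Grigoriadis and Khachiyan (1995) find an $\epsilon$-approximate equilibrium with $O(n\log n/\epsilon^2)$ queries. This gives no saving at the accuracy needed for exact recovery. Clarkson's (1995) sampling method is exact, but it needs the sampled subproblems to have small bases, and a game with a sparse equilibrium can have subgames whose equilibria are dense. The double oracle method (McMahan et al., 2003) reads a growing set of lines, as we do, but it can need very many iterations (Zhang and Sandholm, 2024).

Our first lower bound uses a linear program in which one number selects among exponentially many optimal bases. That phenomenon is known from parametric programming (Murty, 1980). Our second lower bound plants a correlated pair of lines, as in the light bulb problem of Valiant (1988).

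For low-rank games, Lipton et al. (2003) show that sparse equilibria exist. We combine their argument with the update used in cross approximation (Bebendorf, 2000). We count full observations by charging them to newly found directions, as Krishnamurthy and Singh (2014) do in adaptive matrix completion.

## 3 Results

We first present the algorithm, then the two lower bounds, and finally the result for low-rank games.

### 3.1 Finding All Equilibria

A *candidate* is a pair $(R,C)$ of nonempty subsets of $[n]$, viewed as a guess for $(I,J)$. The algorithm tests whether a candidate satisfies Fact 1 on a few lines.

**Definition.** A candidate $(R,C)$ *passes* $(R',C')$ if there are $x,y\in\Delta$, with supports exactly $R$ and $C$, and a number $\lambda$ such that

- for every $j\in C'$, we have $(x^TA)_j\ge\lambda$, with equality if and only if $j\in C$;
- for every $i\in R'$, we have $(Ay)_i\le\lambda$, with equality if and only if $i\in R$.

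This condition involves only the submatrices indexed by $R\times C'$ and $R'\times C$. It can therefore be decided, by linear programming, after reading the lines of *either* candidate. Reading one candidate lets us check it against the whole game, and also lets us test every other candidate against it.

> **Algorithm 1: Support Elimination**
>
> For $s=1,2,4,\dots$:
> 1. Let $\mathcal L$ be the set of all candidates $(R,C)$ with $|R|,|C|\le s$.
> 2. While $\mathcal L\neq\emptyset$:
>    - (a) Draw $(R,C)$ uniformly from $\mathcal L$. Read the rows in $R$ and the columns in $C$.
>    - (b) If $(R,C)$ passes $([n],[n])$ with some number $\lambda$, return the sets (1) with $(I,J,v)=(R,C,\lambda)$.
>    - (c) Otherwise remove from $\mathcal L$ the candidate $(R,C)$ and every candidate that does not pass $(R,C)$.

The analysis rests on the fact that two different candidates cannot both pass each other.

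**Theorem 1.** *On every game of support size $k$, Algorithm 1 returns the set of all equilibria. In expectation it runs Step 2(a) at most $20k\log_2n$ times and makes at most $54\,nk^2\log_2n$ queries. With probability at least $1-\delta$ it makes $O(nk^2\log n+nk\log(1/\delta))$ queries.*

This improves the bound of Maiti et al. (2023) by a factor of $k^3$, apart from logarithms. The algorithm observes a vanishing fraction of the matrix whenever $k=o(\sqrt{n/\log n})$, whereas the earlier bound required $k$ to be below $n^{1/5}$. The same proof covers rectangular games, with $n$ the larger dimension. The guarantee concerns queries only, as the algorithm solves $n^{O(k)}$ linear programs.

### 3.2 Necessary Conditions

An equilibrium can be verified by reading $2k$ lines, so one might expect about $nk$ queries to suffice. The next theorem shows that finding it costs a further factor of $k$.

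**Theorem 2.** *Let $m\ge20$ and $n\ge20m^2$. There is a finite family of $n\times n$ games, each with a unique equilibrium and support size $5m+2$, with the following property. Any algorithm that outputs the equilibrium with probability at least $2/3$ on each of these games makes at least $nm^2/6000$ expected queries on one of them. The same holds for algorithms that output only the value.*

The entries of these games are rational numbers with $O(m\log n)$ bits. Combining Theorems 1 and 2 gives our main conclusion.

**Corollary 1.** *There are absolute constants $c_1,c_2>0$ such that, for all $n\ge8000$ and $1\le k\le n$,*
$$c_1\min\{nk^2,n^2\}\le Q(n,k)\le c_2\min\{nk^2\log n,\ n^2\}.$$

In particular, a constant fraction of the matrix must be observed as soon as $k$ is of order $\sqrt n$. The earlier lower bound gave this only for $k$ of order $n$.

Since $Q(n,1)=\Theta(n)$, the logarithm in Theorem 1 might seem to be an artifact. In fact almost all of it is necessary once two actions are mixed.

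**Theorem 3.** *Suppose an algorithm finds the equilibrium with probability at least $2/3$ on every $n\times n$ game with a unique equilibrium and support size $2$. Then it makes $\Omega(n\log n/\log\log n)$ expected queries on some such game, even if the entries are positive integers no larger than $\ln n$.*

### 3.3 Low-Rank Games

A degenerate game can have support size $n$ even when its rank is small, and Theorem 1 then gives no saving. One equilibrium can still be found cheaply. This holds for general bimatrix games $(A,B)$, in which the column player maximizes $x^TBy$ and a query reveals $(A_{ij},B_{ij})$.

**Proposition 1.** *There is a deterministic algorithm that finds an exact Nash equilibrium of any $n\times n$ bimatrix game with at most $4n(r+1)^2$ queries, where $r=\max\{\operatorname{rank}A,\operatorname{rank}B\}$ need not be known.*

Recovering the matrices themselves takes $\Omega(n^2)$ queries in this generality, because a matrix with a single nonzero entry has rank one. We do not claim that the dependence on $r$ is optimal.

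## 4 Proofs

### 4.1 Proof of Theorem 1

**Lemma 1.** *If $(R,C)$ and $(R',C')$ pass each other, then they are equal.*

*Proof.* Let $(x,y,\lambda)$ and $(x',y',\lambda')$ be the respective witnesses. Averaging the defining inequalities with weights $y'$, $x$, $y$ and $x'$, in that order, gives
$$\lambda\le x^TAy'\le\lambda'\le x'^TAy\le\lambda.$$
All four inequalities are therefore equalities. Since $y'$ is positive on $C'$, the first forces $(x^TA)_j=\lambda$ for every $j\in C'$, so $C'\subseteq C$. In the same way the other three give $R\subseteq R'$, $C\subseteq C'$ and $R'\subseteq R$. ∎

A candidate that passes $([n],[n])$ passes every candidate. By Fact 1, $(I,J)$ passes $([n],[n])$, and by Lemma 1 no other candidate does. Any witness in Step 2(b) is an equilibrium with value $\lambda$, so the output is correct. Moreover, $(I,J)$ is never removed. The algorithm thus stops in the first stage with $s\ge k$, and in that stage $s<2k$.

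Fix a stage, and let $\ell_t$ be the size of $\mathcal L$ after $t$ rounds, with $\ell_t=0$ once the stage has ended. Initially $\ell_0\le n^{2s}$. By Lemma 1, at most $\ell_t(\ell_t-1)/2$ ordered pairs of distinct candidates in $\mathcal L$ have the first passing the second. The candidate in Step 2(a) is uniform, so the conditional expectation of $\ell_{t+1}$ is at most $\ell_t/2$. Hence
$$\mathbb P(\text{the stage lasts more than }t\text{ rounds})\le\mathbb E\,\ell_t\le n^{2s}2^{-t}.\tag{2}$$

Summing $\min\{1,n^{2s}2^{-t}\}$ over $t\ge0$ bounds the expected number of rounds by $2s\log_2n+3\le5s\log_2n$. Each round costs at most $2sn$ queries. Over all stages, $\sum s\le4k$ and $\sum s^2\le16k^2/3$, which gives both bounds in expectation.

There are at most $k$ stages. By (2) and a union bound, with probability at least $1-\delta$ every stage $s$ lasts at most $\lceil2s\log_2n+\log_2(k/\delta)\rceil$ rounds. This gives the last claim. ∎

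### 4.2 Proof of Theorem 2

Both lower bounds use Yao's principle in the following form. Suppose that, on a random input, every deterministic algorithm with at most $T$ queries succeeds with probability at most $1/3$. Then a randomized algorithm that succeeds with probability $2/3$ on each input makes at least $T/3$ expected queries on some input. Otherwise we could stop it after $T$ queries, apply Markov's inequality, and fix its random bits to reach a contradiction. We may assume that no query is repeated.

We build the games from linear programs, using the following standard correspondence. Rows are variables and columns are constraints.

**Lemma 2.** *Let $G\in\mathbb R^{n\times n}$ and let $\kappa\in\mathbb R^n$ be positive. Let $\xi,\zeta\ge0$ have nonempty supports $I_0,J_0$. Assume that:*

1. *$(\xi^TG)_j\ge1$ for all $j$, with equality exactly on $J_0$;*
2. *$(G\zeta)_i\le\kappa_i$ for all $i$, with equality exactly on $I_0$;*
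3. *the submatrix $G_{I_0J_0}$ is square and nonsingular.*

*Then the game $A_{ij}=G_{ij}/\kappa_i$ has value $1/(\kappa^T\xi)$ and a unique equilibrium, whose supports are $I_0$ and $J_0$.*

*Proof.* Put $Z=\xi^TG\zeta$, so that $Z=\kappa^T\xi=\sum_j\zeta_j$. The vectors $x_i=\kappa_i\xi_i/Z$ and $y=\zeta/Z$ lie in $\Delta$. They satisfy $(x^TA)_j\ge1/Z\ge(Ay)_i$ for all $i,j$, so they form an equilibrium of value $1/Z$.

Any optimal $x'$ is a best response to $y$, so it is supported in $I_0$. Also $y$ is a best response to $x'$, so $(x'^TA)_j=1/Z$ on $J_0$. By nonsingularity, $x'=x$. The argument for $y$ is symmetric. ∎

Our games differ from one fixed matrix in $m$ hidden entries, one in each of $m$ blocks of columns. One hidden entry is a *key* and the others are *decoys*. Finding a hidden entry costs about $nm$ queries, and the equilibrium reveals which block holds the key.

The difficulty is that the equilibrium must use the rows containing the decoys. By Fact 1, its few columns must single out those rows, and marking them one by one would leak information. Instead we write all their addresses in the digits of the key, and use a fixed chain of constraints to decode them.

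**The base program.** Set $N=\lfloor n/(10m)\rfloor\ge2m$, $L=2N$ and $\gamma_c=(2L^2)^{-c}$. There are $n$ nonnegative variables:

| Variable | Range | Cost $\kappa$ |
|---|---|---|
| $u_{c,t}$ | $c\in[2m]$, $0\le t<L$ | $\gamma_c(L^2+t^2)$ |
| $z$ | one variable | $1$ |
| $s_{g,p}$ | $g,p\in[m]$ | $1/2$ |
| $w_i$ | $i\in[n_0]$ | $2m+4$ |

Here $n_0=n-2mL-m^2-1\ge n/2$. We call the variables $u_{c,\cdot}$ *register $c$*, and abbreviate
$$W=\sum_iw_i,\qquad a_1=z,\qquad a_{c+1}=\sum_{t\text{ odd}}u_{c,t},\qquad f_{g,p}=2(u_{m+g,2p}+u_{m+g,2p+1}).$$
For $c\in[2m]$ and $g,p\in[m]$, the constraints are
$$\begin{aligned}
(U)&& W&\ge1,\\
(M_c)&& \textstyle\sum_tu_{c,t}&\ge1,\\
(D_c)&& W+\textstyle\sum_tt\,u_{c,t}-La_c&\ge1,\\
(B_g)&& z+\textstyle\sum_p(s_{g,p}+f_{g,p})-W&\ge1,\\
(H_{g,p})&& (1+1/m)W-s_{g,p}-2f_{g,p}&\ge1.
\end{aligned}$$
We add copies of $2W\ge1$ until there are $n$ constraints. *Block $g$* consists of the constraints $(H_{g,p})$ for $p\in[m]$.

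**The hidden entries.** Draw the following independently and uniformly:

- a permutation $\pi$ of $[m]$;
- digits $d_1,\dots,d_m\in\{0,\dots,N-1\}$;
- positions $p_1,\dots,p_m\in[m]$;
- a triple $(g^\star,p^\star,i^\star)\in[m]\times[m]\times[n_0]$.

Put $d_{m+g}=p_g$ for $g\ne g^\star$, and $d_{m+g^\star}=0$. Define
$$\alpha_{2m+1}=\tfrac12,\qquad\alpha_c=\frac{2d_c+\alpha_{c+1}}{L}\quad(c=2m,\dots,1).\tag{3}$$
By induction, $0<\alpha_c\le1-1/L$ for every $c$.

*Decoy $g$* is the term $4L\,u_{\pi(g),2d_{\pi(g)}}$, added to the left side of $(H_{g,p_g})$. The *key* is the term $(1-\alpha_1)w_{i^\star}$, added to the left side of $(H_{g^\star,p^\star})$. Each changes one coefficient. Let $G$ be the coefficient matrix with the key and all decoys $g\ne g^\star$, and let $A_{ij}=G_{ij}/\kappa_i$.

Appendix A verifies the hypotheses of Lemma 2 and proves the following.

**Lemma 3.** *For every outcome of the draws, $A$ has a unique equilibrium and support size $5m+2$. The equilibrium determines $g^\star$, and so does the value.*

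**The index $g^\star$ is hard to find.** Fix a deterministic algorithm that makes at most $T=nm^2/2000$ queries and then guesses $g^\star$. Since $N\ge n/(20m)$, we have $T\le Nm^3/100$.

Let $A^0$ be the game built with all $m$ decoys and no key. It is independent of $(g^\star,p^\star,i^\star)$. It differs from $A$ only at the positions of decoy $g^\star$ and of the key. The algorithm can therefore succeed on $A$ only if its run on $A^0$ guesses $g^\star$ or queries one of those two positions. If $F$ is the number of decoys queried in the run on $A^0$, then
$$\mathbb P(\text{success})\le\frac1m+\frac{\mathbb EF}{m}+\frac{T}{n_0m^2}.\tag{4}$$

Let $h=\lceil m/5\rceil\ge4$. The numerical value of a decoy entry is determined by its position. Specifying the times at which the first $h$ decoys are found thus determines the run up to the last of these times, and hence the $h$ positions. Any $h$ distinct positions are all decoys with probability at most
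$$\frac{(m-h)!}{m!}\cdot\frac1{(Nm)^h}\le\left(\frac{e}{Nm^2}\right)^h.$$
Here we used $m!/(m-h)!\ge(m!)^{h/m}\ge(m/e)^h$. There are at most $(eT/h)^h$ choices for the times, so
$$\mathbb P(F\ge h)\le\left(\frac{e^2T}{hNm^2}\right)^h\le\left(\frac{e^2}{20}\right)^4<0.02.$$

It follows that $\mathbb EF/m\le0.22$. The other two terms of (4) are at most $0.05$ and $0.002$. The success probability is below $1/3$, and Lemma 3 and Yao's principle complete the proof. ∎

**Proof of Corollary 1.** The upper bound is Theorem 1, with answers stored so that no entry is queried twice. For $k\ge102$, the lower bound is Theorem 2 with $m=\min\{\lfloor(k-2)/5\rfloor,\lfloor\sqrt{n/20}\rfloor\}$.

For smaller $k$ it suffices to show $Q(n,1)=\Omega(n)$. Let the first column be zero except for a $1$ in a uniformly random row, and let all other columns have entries equal to $2$. The unique equilibrium uses that row. An algorithm with $T$ queries names it with probability at most $(T+1)/n$. ∎

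### 4.3 Proof of Theorem 3

Let $n$ be large and put $q=\lfloor\ln n/(5\ln\ln n)\rfloor$, so that $q^q\le n^{1/5}$. Choose a pair of rows $I$ and a pair of columns $J$ uniformly. Fill in the matrix as follows, with all random choices independent.

- The *core* $I\times J$ is $\begin{pmatrix}q&1\\1&q\end{pmatrix}$.
- In each column outside $J$, the two entries in rows $I$ are uniform among the pairs in $[q]^2$ with sum $q+2$.
- In each row outside $I$, the two entries in columns $J$ are uniform among the pairs in $[q]^2$ with sum $q$.
- All other entries are uniform on $[q]$.

The uniform strategies on $I$ and $J$ form an equilibrium of value $(q+1)/2$, and every other action is a strictly worse response. Since the core is nonsingular, the equilibrium is unique.

Fix a deterministic algorithm with at most $nq/1000$ queries. After it answers, let it query a row from its claimed support until $q$ entries of that row are known. Pad the run to exactly $T=\lfloor nq/1000\rfloor+q$ queries.

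Let $\tau(I,J)$ be the first time at which the query lies in the core, or is the $q$-th query in one of the four planted lines. Success implies $\tau\le T$. We bound the probability of this event by comparison with the law $\mathbb P_0$, under which all entries are independent and uniform on $[q]$.

For a pair of rows $I$, define a weight $\Lambda_t(I)$ from the first $t$ answers. It is zero if either row has received $q$ queries. Otherwise it is the product over columns of
$$\begin{cases}1&\text{if neither entry in rows }I\text{ is known},\\[2pt] \frac q{q-1}\mathbf 1[a\ne1]&\text{if exactly one entry }a\text{ is known},\\[2pt] \frac{q^2}{q-1}\mathbf 1[a+a'=q+2]&\text{if both entries }a,a'\text{ are known}.\end{cases}$$
Define $\Lambda'_t(J)$ for pairs of columns in the same way, after replacing each entry $a$ by $q+1-a$.

Given $(I,J)$, the event $\{\tau=t\}$ is determined by the first $t-1$ answers. On this event those answers avoid the core, and their likelihood ratio with respect to $\mathbb P_0$ is $\Lambda_{t-1}(I)\Lambda'_{t-1}(J)$. Therefore
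$$\mathbb P(\tau\le T)=\binom n2^{-2}\,\mathbb E_0\sum_{t=1}^T\sum_{I,J}\Lambda_{t-1}(I)\,\Lambda'_{t-1}(J)\,\mathbf 1[\tau(I,J)=t].\tag{5}$$

The next lemma, proved in Appendix B, says that no line accumulates much weight.

**Lemma 4.** *All weights $\Lambda_t(I)$ and $\Lambda'_t(J)$ are at most $3n^{1/5}$. For large $n$, with $\mathbb P_0$-probability at least $1-1/n$, the following hold for all $t\le T$ and all $i,j$:*
$$\sum_{I\ni i}\Lambda_t(I)\le6n,\qquad\sum_{J\ni j}\Lambda'_t(J)\le6n.$$

Each $(I,J)$ contributes to (5) for at most one $t$. The exceptional event in Lemma 4 thus contributes at most $9n^{2/5}/n=o(1)$.

Outside that event, the total weight of all row pairs is at most $3n^2$, and likewise for column pairs. Suppose the $t$-th query is $(i,j)$. There are two ways to have $\tau(I,J)=t$.

- The core contains $(i,j)$. Such pairs $(I,J)$ contribute at most $(6n)^2$ to the inner sum.
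- The query is the $q$-th in row $i$ and $i\in I$, or it is the $q$-th in column $j$ and $j\in J$. Each of these cases contributes at most $6n\cdot3n^2$.

At most $T/q$ rows and $T/q$ columns ever receive $q$ queries. Since $\binom n2^2\ge n^4/5$ for large $n$, we obtain
$$\mathbb P(\tau\le T)\le\frac5{n^4}\left(36\,Tn^2+\frac{36\,Tn^3}q\right)+o(1)=0.18+o(1).$$
This is below $1/3$ for large $n$. Yao's principle gives a lower bound of $nq/3000$ expected queries. ∎

### 4.4 Proof of Proposition 1

The algorithm maintains estimates $\hat A$ and $\hat B$, initially zero. Both will always have rank at most $r$.

In each round it computes an equilibrium $(x,y)$ of $(\hat A,\hat B)$ and makes it sparse, as in Lipton et al. (2003). By Carathéodory's theorem, $y$ can be replaced by a distribution on at most $\operatorname{rank}\hat A+1$ points of its support without changing $\hat Ay$. Likewise $x$ can be replaced without changing $x^T\hat B$. Best responses are unchanged, so the new pair is again an equilibrium.

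The algorithm now reads the lines in the two supports. If they agree with the estimates, then $Ay=\hat Ay$ and $x^TB=x^T\hat B$. In that case $(x,y)$ is an equilibrium of $(A,B)$, and the algorithm returns it.

Otherwise it has found a nonzero entry $E_{ij}$ of a residual $E\in\{A-\hat A,\ B-\hat B\}$. It reads the other line through $(i,j)$ and adds the rank-one matrix $E_{\cdot j}E_{i\cdot}/E_{ij}$ to the corresponding estimate. This is a step of Gaussian elimination, so the rank of that residual drops by one.

Each estimate is therefore updated at most $r$ times, which also bounds its rank by $r$. There are at most $2r+1$ rounds, each reading at most $2r+3$ lines, for a total of at most $4n(r+1)^2$ queries. ∎

## 5 Discussion

We have shown that the query complexity of solving a zero-sum game of support size $k$ is $\min\{nk^2,n^2\}$, up to one logarithmic factor. The two factors of $k$ have a simple meaning. Checking one guess for the support costs about $nk$ queries, and about $k$ guesses must be checked.

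Several questions remain. Theorem 3 shows that a nearly logarithmic factor is necessary for constant $k\ge2$, but we do not know the exact factor when $k$ grows. We also do not know whether the bound of Theorem 1 can be attained in polynomial time, or by a deterministic algorithm. Finally, our queries are noiseless. With noisy payoffs the cost must also depend on the gaps in Fact 1, and it would be useful to know how those gaps interact with $k$.

## References

- M. Bebendorf. Approximation of boundary element matrices. *Numerische Mathematik*, 2000.
- D. Bienstock, F. Chung, M. Fredman, A. Schäffer, P. Shor and S. Suri. A note on finding a strict saddlepoint. *American Mathematical Monthly*, 1991.
- H. Bohnenblust, S. Karlin and L. Shapley. Solutions of discrete, two-person games. In *Contributions to the Theory of Games I*, 1950.
- G. Brown and J. von Neumann. Solutions of games by differential equations. In *Contributions to the Theory of Games I*, 1950.
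- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.
- J. Dallant, F. Haagensen, R. Jacob, L. Kozma and S. Wild. An optimal randomized algorithm for finding the saddlepoint. *ESA*, 2024.
- M. Dudík, K. Hofmann, R. Schapire, A. Slivkins and M. Zoghi. Contextual dueling bandits. *COLT*, 2015.
- J. Fearnley, M. Gairing, P. Goldberg and R. Savani. Learning equilibria of games via payoff queries. *JMLR*, 2015.
- J. Fearnley and R. Savani. Finding approximate Nash equilibria of bimatrix games via payoff queries. *ACM Transactions on Economics and Computation*, 2016.
- Y. Freund and R. Schapire. Game theory, on-line prediction and boosting. *COLT*, 1996.
- A. Goldman and A. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, 1956.
- M. Grigoriadis and L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters*, 1995.
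- A. Krishnamurthy and A. Singh. On the power of adaptivity in matrix completion and approximation. arXiv:1407.3619, 2014.
- M. Lanctot et al. A unified game-theoretic approach to multiagent reinforcement learning. *NIPS*, 2017.
- R. Lipton, E. Markakis and A. Mehta. Playing large games using simple strategies. *EC*, 2003.
- A. Maiti, R. Boczar, K. Jamieson and L. Ratliff. Query-efficient algorithm to find all Nash equilibria in a two-player zero-sum matrix game. arXiv:2310.16236, 2023.
- H. B. McMahan, G. Gordon and A. Blum. Planning in the presence of cost functions controlled by an adversary. *ICML*, 2003.
- K. Murty. Computational complexity of parametric linear programming. *Mathematical Programming*, 1980.
- L. Valiant. Functionality in neural nets. *COLT*, 1988.
- B. H. Zhang and T. Sandholm. Exponential lower bounds on the double oracle algorithm in zero-sum games. *IJCAI*, 2024.

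## A Proof of Lemma 3

We exhibit vectors $\xi$ and $\zeta$ that satisfy the hypotheses of Lemma 2. Write $t_c=2d_c$, an even number with $0\le t_c\le L-2$.

**The primal vector.** Let $\xi$ have the following $5m+2$ positive coordinates, and no others:
$$w_{i^\star}=1,\qquad z=\alpha_1,\qquad s_{g^\star,p}=\tfrac1m+(1-\alpha_1)\mathbf 1[p=p^\star],$$
$$u_{c,t_c}=1-\alpha_{c+1},\qquad u_{c,t_c+1}=\alpha_{c+1}.$$
Then $W=1$ and $a_c=\alpha_c$. By (3), $\sum_tt\,u_{c,t}=t_c+\alpha_{c+1}=L\alpha_c$. Hence $(U)$, $(M_c)$ and $(D_c)$ are tight.

Since $d_{m+g^\star}=0$, we have $f_{g^\star,p}=0$ for all $p\in[m]$. With the key included, every $(H_{g^\star,p})$ is tight. The left side of $(B_{g^\star})$ is $\alpha_1+(2-\alpha_1)-1=1$, so it is tight too.

For $g\ne g^\star$ we have $f_{g,p}=2\cdot\mathbf 1[p=p_g]$. The left side of $(B_g)$ is $1+\alpha_1$, and that of $(H_{g,p})$ is $1+1/m$ when $p\ne p_g$. With the decoy included, the left side of $(H_{g,p_g})$ is
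$$1+\tfrac1m-4+4L(1-\alpha_{\pi(g)+1})\ge1+\tfrac1m.$$
These constraints are strict, as are the copies of $2W\ge1$. Exactly $5m+2$ constraints are tight.

**Nonsingularity.** Restricted to the support of $\xi$, the tight constraints form a block triangular system with nonsingular diagonal blocks. First $(U)$ determines $w_{i^\star}$. Then $(H_{g^\star,p})$ determines $s_{g^\star,p}$, and $(B_{g^\star})$ determines $z$. Finally, for $c=1,\dots,2m$ in turn, $(M_c)$ and $(D_c)$ determine the two variables of register $c$.

**The dual vector.** Set $\eta_{2m}=0$, and for $c=2m,\dots,1$ define
$$\nu_c=\gamma_c(2t_c+1)+\eta_c,\qquad\mu_c=\gamma_c(L^2+t_c^2)-t_c\nu_c,\qquad\eta_{c-1}=L\nu_c.$$
Suppose $0\le\eta_c<\gamma_c$, which holds for $c=2m$. Then
$$0<\nu_c<\gamma_c(2t_c+2)<2L\gamma_c,\qquad\mu_c\ge\gamma_c\big(L^2-t_c(t_c+2)\big)>0,\qquad0<\eta_{c-1}<\gamma_{c-1}.$$
By induction these bounds hold for every $c$. In particular $0<\eta_0<\gamma_0=1$, and $\sum_c\nu_c<2L/(2L^2-1)<1$. Put
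$$\theta=1+\eta_0,\qquad\rho=\tfrac12+\eta_0,\qquad\omega=2m+4-\sum_c\nu_c+\theta-(m+2-\alpha_1)\rho.$$
Since $\theta>1>\sum_c\nu_c$ and $\rho<3/2$, we have $\omega>0$.

Let $\zeta$ assign $\omega$ to $(U)$, $\mu_c$ to $(M_c)$, $\nu_c$ to $(D_c)$, $\theta$ to $(B_{g^\star})$, $\rho$ to each $(H_{g^\star,p})$, and zero to every other constraint. Its support is exactly the set of tight constraints.

**Reduced costs.** We must check that $\kappa_i-(G\zeta)_i$ is zero on the support of $\xi$ and positive elsewhere. The decoys play no role here, because they lie in constraints with multiplier zero.

- For $z$, the reduced cost is $1-\theta+L\nu_1=0$.
- For $s_{g^\star,p}$, it is $\tfrac12-\theta+\rho=0$. For $s_{g,p}$ with $g\ne g^\star$, it is $\tfrac12$.
- For $w_i$, it is
$$2m+4-\omega-\sum_c\nu_c+\theta-(m+1)\rho-(1-\alpha_1)\rho\,\mathbf 1[i=i^\star]=(1-\alpha_1)\rho\,\mathbf 1[i\ne i^\star].$$
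- For $u_{c,t}$, write $t=t_c+j$. The cost and the constraints of types $(M)$ and $(D)$ contribute
$$\gamma_c(L^2+t^2)-\mu_c-t\nu_c+\eta_c\mathbf 1[t\text{ odd}]=\gamma_c\,j(j-1)+\eta_c\big(\mathbf 1[j\text{ odd}]-j\big).\tag{6}$$
This is zero for $j\in\{0,1\}$ and positive for $j\le-1$. For $j\ge2$ it is at least $j(\gamma_c-\eta_c)>0$. The only other contribution comes through $f_{g^\star,p}$ and equals $4\rho-2\theta=2\eta_0>0$. It affects only variables $u_{m+g^\star,t}$ with $t\ge2$, which are outside the support.

Lemma 2 now gives a unique equilibrium with support size $5m+2$. Among the columns $(B_g)$, only $(B_{g^\star})$ is in its support, so the equilibrium determines $g^\star$.

**The value.** Let $\Phi(\alpha)$ be the minimum total cost of the registers, subject to $u\ge0$ and the constraints $(M_c)$ and $(D_c)$ with $W=1$ and $z=\alpha$. This function does not depend on the random draws. It is nondecreasing, because raising $\alpha$ only tightens $(D_1)$.

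By (6), the multipliers $\mu_c,\nu_c$ certify that the registers of $\xi$ attain $\Phi(\alpha_1)$. Hence
$$\frac1v=\kappa^T\xi=2m+5+\frac{\alpha_1}2+\Phi(\alpha_1).$$
The right side is strictly increasing in $\alpha_1$, so $v$ determines $\alpha_1$. By (3), $2d_c$ and $\alpha_{c+1}$ are the integer and fractional parts of $L\alpha_c$, so $\alpha_1$ determines every digit. Finally, $g^\star$ is the only $g$ with $d_{m+g}=0$. ∎

## B Proof of Lemma 4

We use the maximal form of the Azuma–Hoeffding inequality. If $S_0,\dots,S_T$ is a martingale with $|S_t-S_{t-1}|\le b$, then for every $a>0$,
$$\mathbb P\Big(\max_{t\le T}S_t\ge S_0+a\Big)\le\exp\Big(-\frac{a^2}{2Tb^2}\Big).$$

By symmetry it suffices to treat rows, with failure probability $1/(2n)$. A *pattern* $\sigma$ assigns values in $\{2,\dots,q\}$ to fewer than $q$ columns. There are at most $(nq+1)^q=\exp(O(\ln^2n))$ patterns. For a fixed pattern, define
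$$\varphi_\sigma(j,a)=\begin{cases}q\,\mathbf 1[a=q+2-\sigma(j)]&\text{if }\sigma(j)\text{ is defined},\\[2pt]\frac q{q-1}\mathbf 1[a\ne1]&\text{otherwise}.\end{cases}$$
This takes values in $[0,q]$ and has mean one when $a$ is uniform on $[q]$.

Let $V_t^\sigma(i')$ be the product of $\varphi_\sigma(j,A_{i'j})$ over the entries of row $i'$ queried by time $t$, counting only the first $q$ of them. Then $0\le V_t^\sigma(i')\le q^q\le n^{1/5}$.

Under $\mathbb P_0$, each new answer is uniform given the past, and it changes at most one of these products. So $S_t^\sigma=\sum_{i'}V_t^\sigma(i')$ is a martingale with $S_0^\sigma=n$ and increments bounded by $n^{1/5}$. Since $T\le nq$, for large $n$ we have
$$\mathbb P_0\Big(\max_{t\le T}S_t^\sigma\ge2n\Big)\le\exp\Big(-\frac{n^{3/5}}{2q}\Big)\le e^{-\sqrt n}.$$
By a union bound, with probability at least $1-1/(2n)$ we have $S_t^\sigma\le2n$ for all patterns and all $t\le T$ simultaneously.

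Now fix a time $t$ and a row $i$. If row $i$ has received $q$ queries or has shown the value $1$, then $\Lambda_t(I)=0$ for every $I\ni i$. Otherwise its known entries form a pattern $\sigma$. Comparing the two products column by column gives
$$\Lambda_t(\{i,i'\})\le\Big(\frac q{q-1}\Big)^{q-1}V_t^\sigma(i')\le3V_t^\sigma(i').$$
This proves the bound $3n^{1/5}$. On the event above, summing over $i'$ gives $\sum_{I\ni i}\Lambda_t(I)\le3S_t^\sigma\le6n$. ∎
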